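# A short proof of the bracketing relationship between difference-in-differences and lagged-dependent-variable adjustment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Difference-in-differences and lagged-dependent-variable adjustment impute the same counterfactual mean in two ways. Ding and Li (2019) show that the two imputations are ordered when the control regression has slope below one and the lagged outcomes of the two groups are stochastically ordered. Their proof combines a decomposition lemma with a cited characterization of stochastic order. This note gives a self-contained proof of a few lines that invokes neither. For a treated unit and a control unit of equal rank, the slope condition is an inequality whose two sides average to the two imputations. The argument covers continuous, discrete and mixed outcomes at once, and it also gives the width of the bracket. Two examples illustrate the results.

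## 1 Introduction

Difference-in-differences and lagged-dependent-variable adjustment are two standard ways of using a pre-treatment outcome to estimate a causal effect. The first is justified by parallel trends and the second by ignorability. An analyst seldom knows which assumption is right, so it helps to know how the two answers compare.

Angrist and Pischke (2009, Chapter 5) order the two answers in linear models, and Ding and Li (2019, Theorem 1) do so without a model. Park and Sasaki (2024, 2026) place a hybrid estimand between matching and difference-in-differences, which recovers this ordering as a special case. Demetrescu et al. (2025) show that the bracket can miss the true effect when fixed effects and outcome feedback are both present.

Ding and Li proceed in three steps. They first rewrite the gap between the two imputations as a difference of two integrals of an auxiliary function. They then show that this function is monotone. Finally, they cite the theorem that stochastic order is equivalent to the ordering of expectations of all monotone functions. The passage from distribution functions to means takes place inside that citation.

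The proof here has two steps: pair the two groups by rank, and average the slope condition over the pairs. Pairing by rank is the classical quantile coupling, which is also a textbook route to the cited theorem (Lehmann, 1955; Hansen et al., 1978; Shaked and Shanthikumar, 2007, Theorem 1.A.1). Comparing groups at equal quantiles likewise underlies the quantile difference-in-differences method discussed by Athey and Imbens (2006). I claim no novelty for the device. The simplification comes from applying it directly to the definitions of the two imputations, after which there is no gap to decompose and no result to cite.

## 2 Setup

### 2.1 Difference-in-differences

Let $G=1$ mark the treated group and $G=0$ the control group, with $0<\mathrm{pr}(G=1)<1$. Outcomes $Y_t$ and $Y_{t+1}$ are observed in two periods, and only group $1$ is treated, in the second period. As in Ding and Li (2019), everything is conditional on any covariates, which are suppressed.

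Write $\mu_1=E(Y_{t+1}\mid G=1)$, and let $\mu_0$ be the mean outcome that the treated group would have had at time $t+1$ without treatment. The effects of interest are $\mu_1-\mu_0$ and $\mu_1/\mu_0$. Difference-in-differences imputes $\mu_0$ by adding the mean change among controls to the treated baseline:

$$
\tilde\mu_{0,\mathrm{DID}}=E(Y_t\mid G=1)+E(Y_{t+1}\mid G=0)-E(Y_t\mid G=0). \tag{1}
$$

### 2.2 Lagged-dependent-variable adjustment

Let $\mathcal Y\subseteq\mathbb R$ be the set of possible values of $Y_t$, and let

$$
m(y)=E(Y_{t+1}\mid G=0,\,Y_t=y),\qquad y\in\mathcal Y,
$$

be a fixed version of the control regression. Lagged-dependent-variable adjustment imputes $\mu_0$ by

$$
\tilde\mu_{0,\mathrm{LDV}}=E\{m(Y_t)\mid G=1\}. \tag{2}
$$

The expectations defining $\mu_1$, (1) and (2) are taken to be finite.

For either method, put $\tilde\tau=\mu_1-\tilde\mu_0$ and $\tilde\gamma=\mu_1/\tilde\mu_0$. Statements about $\tilde\gamma$, and only those, presuppose nonzero denominators and

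$$
\mu_1/(\tilde\mu_{0,\mathrm{DID}}\,\tilde\mu_{0,\mathrm{LDV}})\ge 0, \tag{3}
$$

as when the three means are positive. This requirement is tacit in the original theorem, and Section 4.2 shows that it cannot be dropped.

## 3 Theory

### 3.1 The linear case

If $m(y)=\alpha+\beta y$, then (1) and (2) give

$$
\tilde\mu_{0,\mathrm{LDV}}-\tilde\mu_{0,\mathrm{DID}}=(1-\beta)\{E(Y_t\mid G=0)-E(Y_t\mid G=1)\}. \tag{4}
$$

For $\beta\le1$, the sign is settled by which group starts lower. A nonlinear $m$ has no single slope, but it has a slope between any two points. The same reasoning therefore applies to one treated unit and one control unit at a time, provided that the same group starts lower in every pair.

### 3.2 The nonparametric case

Let $F_g(y)=\mathrm{pr}(Y_t\le y\mid G=g)$. The theorem uses two conditions.

**Condition 1 (Stationarity).** $m(b)-m(a)\le b-a$ for all $a\le b$ in $\mathcal Y$.

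Ding and Li assume $m'(y)<1$ for all $y$, which implies Condition 1 by the mean value theorem. Their discrete version, $m(y+1)-m(y)<1$, implies it by summation. For binary outcomes it is automatic, since $0\le m\le1$. Condition 1 thus includes all of their cases. This weak form is the one used by Park and Sasaki (2024, Assumption 6.1(iii)).

**Condition 2 (Stochastic Monotonicity).** Either (a) $F_1\ge F_0$ everywhere, or (b) $F_1\le F_0$ everywhere.

**Theorem 1 (Ding and Li, 2019).** Under Conditions 1 and 2(a),

$$
\tilde\mu_{0,\mathrm{DID}}\le\tilde\mu_{0,\mathrm{LDV}},\qquad
\tilde\tau_{\mathrm{DID}}\ge\tilde\tau_{\mathrm{LDV}},\qquad
\tilde\gamma_{\mathrm{DID}}\ge\tilde\gamma_{\mathrm{LDV}}.
$$

Under Conditions 1 and 2(b), all three inequalities are reversed.

The proof, given in the appendix, rests on one display. Let $A$ and $B$ be the lagged outcomes in the treated and control groups at a common, uniformly distributed rank. Condition 2(a) gives $A\le B$, and Condition 1 then reads

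$$
\underbrace{A+m(B)-B}_{\text{has mean }\tilde\mu_{0,\mathrm{DID}}}\ \le\ \underbrace{m(A)}_{\text{has mean }\tilde\mu_{0,\mathrm{LDV}}}. \tag{5}
$$

In words, difference-in-differences credits a treated unit with the expected change of a control at the same *rank*. Lagged-dependent-variable adjustment credits it with the expected change of a control at the same *level*. The first control starts at least as high as the second, so it is expected to gain no more.

The pairing is only a way of computing the means (1) and (2). It assumes nothing about how the ranks of actual units evolve, and it uses neither parallel trends nor ignorability.

### 3.3 Width of the bracket

The mean slack in (5) is exactly the width of the bracket. This yields a nonlinear counterpart of (4) and the case of equality; see the appendix for the proof.

**Corollary 1.** Suppose that Conditions 1 and 2 hold, and let $\delta=|E(Y_t\mid G=1)-E(Y_t\mid G=0)|$.

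(i) If $\beta_L\le\{m(b)-m(a)\}/(b-a)\le\beta_U$ for all $a<b$ in $\mathcal Y$, then

$$
(1-\beta_U)\,\delta\le|\tilde\tau_{\mathrm{DID}}-\tilde\tau_{\mathrm{LDV}}|\le(1-\beta_L)\,\delta .
$$

(ii) If the inequality in Condition 1 is strict for $a<b$, as it is when $m'<1$, then $\tilde\tau_{\mathrm{DID}}=\tilde\tau_{\mathrm{LDV}}$ if and only if $F_1=F_0$.

## 4 Examples

### 4.1 Rumble strips and crashes

Ding and Li (2019, Table 1) tabulate crashes on 331 treated and 1655 control road segments. Take the outcome to be the indicator of any crash. In the empirical distribution,

$$
F_1(0)=\frac{232}{331}=\frac{1160}{1655},\qquad F_0(0)=\frac{1102}{1655},\qquad m(0)=\frac{313}{1102},\qquad m(1)=\frac{231}{553}.
$$

Pairing by rank gives $(A,B)=(0,1)$ with probability $58/1655$, and $A=B$ otherwise. Only the unequal pairs leave slack in (5), so

$$
\hat\mu_{0,\mathrm{LDV}}-\hat\mu_{0,\mathrm{DID}}=\frac{58}{1655}\left(1-\frac{231}{553}+\frac{313}{1102}\right)\approx 0.030 .
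$$

This agrees with their estimates of $0.324$ and $0.294$.

### 4.2 Signs on the ratio scale

Let $Y_t$ be binary, with mean $0.1$ in the treated group and $0.5$ in the control group. Let $Y_{t+1}$ be binary with mean $0.2$, independently of $(G,Y_t)$. Then $m$ is constant, and Conditions 1 and 2(a) hold.

Here $\tilde\mu_{0,\mathrm{DID}}=-0.2$ and $\tilde\mu_{0,\mathrm{LDV}}=\mu_1=0.2$. The means and differences are ordered as in Theorem 1, but $\tilde\gamma_{\mathrm{DID}}=-1<1=\tilde\gamma_{\mathrm{LDV}}$. More generally, identity (7) in the appendix shows that (3) is necessary for the ratio inequality whenever the two imputations differ.

## 5 Discussion

The bracketing relationship is the stationarity condition averaged over pairs of equal rank. The proof needs no density, integration by parts, interchange of integrals or approximation argument.

Its only construction is the pairing, and some step of this kind is unavoidable. With $Y_{t+1}\equiv0$, Theorem 1 says that ordered distribution functions have ordered means, so every self-contained proof must establish at least that fact. The pairing is a standard proof of that special case, and the full theorem costs only the further line (5).

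## Appendix: Proofs

*Proof of Theorem 1.* Let $U$ be uniform on $(0,1)$, and set

$$
A=\min\{y:F_1(y)\ge U\},\qquad B=\min\{y:F_0(y)\ge U\}.
$$

The minima exist because distribution functions are right-continuous with limits $0$ and $1$. Since $A\le y$ exactly when $U\le F_1(y)$, the variable $A$ has distribution $F_1$. Likewise $B$ has distribution $F_0$.

Under Condition 2(a), $F_1(B)\ge F_0(B)\ge U$, so $A\le B$. Condition 1 then gives, almost surely,

$$
A+m(B)-B\le m(A). \tag{6}
$$

Take expectations. Because $E\{m(B)\}=E(Y_{t+1}\mid G=0)$ by iterated expectation, the left side becomes (1), term by term, and the right side becomes (2). Hence $\tilde\mu_{0,\mathrm{DID}}\le\tilde\mu_{0,\mathrm{LDV}}$. Under Condition 2(b), the same argument gives $B\le A$, which reverses (6).

The claims about the effects follow from (3) and the identities

$$
\tilde\tau_{\mathrm{DID}}-\tilde\tau_{\mathrm{LDV}}=\tilde\mu_{0,\mathrm{LDV}}-\tilde\mu_{0,\mathrm{DID}},\qquad
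\tilde\gamma_{\mathrm{DID}}-\tilde\gamma_{\mathrm{LDV}}=\frac{\mu_1(\tilde\mu_{0,\mathrm{LDV}}-\tilde\mu_{0,\mathrm{DID}})}{\tilde\mu_{0,\mathrm{DID}}\,\tilde\mu_{0,\mathrm{LDV}}}. \tag{7}
$$

∎

*Proof of Corollary 1.* Let $L=\min(A,B)$ and $H=\max(A,B)$, and put $S=(H-L)-\{m(H)-m(L)\}\ge0$. The proof above shows that either $A\le B$ always or $B\le A$ always. Therefore

$$
E(H-L)=\delta,\qquad E(S)=|\tilde\tau_{\mathrm{DID}}-\tilde\tau_{\mathrm{LDV}}|.
$$

For (i), take expectations in $(1-\beta_U)(H-L)\le S\le(1-\beta_L)(H-L)$.

For (ii), $S>0$ exactly when $A\ne B$. So $E(S)=0$ if and only if $A=B$ almost surely, which holds if and only if $F_1=F_0$. ∎
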